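# High Multiplicity Scheduling with Switching Costs in Continuous Time is Undecidable for a Bounded Number of Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cyclic lot sizing on one machine. Every product has a constant demand rate, a maximum production rate and linear holding costs. Changing products incurs sequence-dependent switching costs, and backlogs are forbidden. There are no setup times and no storage limits. Gabay, Grigoriev, Kreuzen and Oosterwijk showed that minimizing the average costs is strongly NP-hard, and that for two products in continuous time it is optimal to make each product once per cycle.

We show that exact solutions in continuous time cannot be extended to every fixed number of products. There is a large constant $n_0$ such that, for at most $n_0$ products, it is undecidable whether some cyclic schedule meets a given cost bound, whether the infimum of the costs meets it, and whether the infimum is attained. The instances have positive integer data, a fully loaded machine, and asymmetric switching costs that satisfy the triangle inequality. It follows that the number of switches needed by an optimal schedule has no computable bound.

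## 1 Introduction

A lot sizing problem with constant rates is described by a handful of numbers, but its optimal schedules may be very long. Gabay, Grigoriev, Kreuzen and Oosterwijk [4] studied this effect for one and two products, in one continuous-time variant and two discrete-time variants. They regarded the continuous variant as intuitively the easiest of the three.

In this paper we show that their programme of solving the problem for few products must stop at some constant. Once that many products are allowed, no algorithm solves the continuous variant exactly, whatever its running time. The discrete-time variants are decidable for any number of products. We do not try to make the constant small, and our result says nothing against approximation.

The model offers no obvious way to compute. Stocks only have to be nonnegative, and feasibility is decided by one inequality, so every rule of a computation must be enforced exactly by the costs. We use two kinds of products. *Light* products share one small holding cost, and their production quantities carry the computation. *Heavy* products force the machine to follow a timetable.

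**Related Work.** The problem is a version of the Economic Lot Scheduling Problem, surveyed by Elmaghraby [3]. Dobson [2] treats sequence-dependent setups, and Gallego and Shaw [5] prove strong NP-hardness for general cyclic schedules. Closest to our work are [4] and its sequel by Grigoriev, Kreuzen and Oosterwijk [6], which gives structural results and approximation algorithms and notes that optimal schedules can have exponential length. To our knowledge, strong NP-hardness is the best published hardness result for the continuous variant.

The problem can also be viewed as a constant-rate multi-mode system. Mousa, Schewe and Wojtczak [12] solve such systems with switching costs over a bounded horizon in nondeterministic exponential time. Krishna et al. [10] prove that reachability is undecidable when the safe region is non-convex. Our safe region is the nonnegative orthant.

We borrow the following ideas. Simulating machines by piecewise affine maps is standard, see Koiran, Cosnard and Garzon [9]. Blondel et al. [1] combine such simulations with Hooper's theorem [7]. Excluding periodic orbits by multiplying with powers of 2 and 3 is due to Kari [8]. Our bound for the heavy products refines the classical bound that optimizes each product separately [3].

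## 2 The Model and Basic Properties

We use the model of [4]. Each product $j\in J=\{1,\dots,n\}$ has a demand rate $d_j$, a maximum production rate $p_j$ and holding costs $h_j$ per unit and per unit of time. These numbers are positive. The machine makes one product at a time, and a switch from $i$ to $j$ costs $s_{i,j}$.

A cyclic schedule $S$ has a length $C>0$ and finitely many phases, and it returns all stocks to their initial values. It is feasible if every stock $q_j(t)$ is always nonnegative. Its average costs per unit of time are $\bar c(S)$, and $\mathrm{OPT}$ is the infimum of $\bar c(S)$ over all feasible cyclic schedules. We call a production period a *run*.

In the **Continuous** case LSP(C,$n$) the machine may switch at any time. In the **Discrete** case LSP(D,$n$) it may switch only at integer times. In the **Fixed** case LSP(F,$n$) every time unit of production must moreover be at full rate.

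**Lemma 1.** *Every feasible instance of LSP(D,$n$) or LSP(F,$n$) with integer data has an optimal schedule, and one can be computed.*

The proof is in Appendix A. From now on we consider the Continuous case. Call an instance *tight* if $p_j=1$ for all $j$ and $\sum_j d_j=1$. Product $j$ then needs at least a fraction $d_j$ of the time. Hence a feasible cyclic schedule never idles and always produces at full rate.

**Lemma 2.** *Let $s_{i,j}$ be the distance from $i$ to $j$ in a strongly connected digraph $G$ on $J$ with positive arc costs. Neither $\mathrm{OPT}$ nor its attainment changes if we allow runs of length zero, require the sequence of products to be a closed walk in $G$, and charge the arc costs.*

*Proof.* Replacing each switch by a shortest path, with runs of length zero at its inner vertices, preserves the costs. Deleting the runs of length zero from a walk does not increase them. ∎

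The *span* of a run is the time interval from its start to the start of the next run of the same product.

**Lemma 3.** *In a tight instance, let $h_j=2/(d_j(1-d_j))$. Consider a run of $j$ whose span has length $I$, with stock $z$ at the start of the span and $z'$ at its end. The run has length $\tau=d_jI+z'-z$. The holding costs of $j$ over the span are $I^2+Z$, where $Z\ge I(z+z')$, and $Z=0$ if $z=z'=0$.*

*Proof.* The formula for $\tau$ is the stock balance. The integral of the stock over the span is
$$z'I+\frac{d_jI^2-\tau^2}{2}=\frac{d_j(1-d_j)}2I^2+z\,\frac{d_jI+\tau}2+z'\Big(I-\frac{d_jI+\tau}2\Big).$$
Since $0\le\tau\le I$, the coefficients of $z$ and $z'$ are at least $d_jI/2$ and $(1-d_j)I/2$. Multiply by $h_j$. ∎

We reduce from the following problem. A *recurrence system* has finitely many variables $x_v$. Each is either *continuous*, with range $[0,u_v]$, or *binary*, with range $\{0,u_v\}$, where $u_v>0$. The system has finitely many equations
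$$\sum_{e\in E_i}a_e\,x_{v(e)}^{\,r+\sigma(e)}=b_i. \tag{1}$$
The sets $E_i$ are disjoint. Each *term* $e$ has a variable $v(e)$, a coefficient $a_e\neq0$ and a shift $\sigma(e)\in\{0,1\}$. All data are rational. A *solution* is a sequence of vectors $x^0,x^1,\dots$ within the ranges that satisfies (1) for all $i$ and all $r\ge0$. The *size* of a system is its total number of variables, equations and terms.

**Lemma 4.** *There is a constant $m_0$ such that from a Turing machine $\mathcal M$ one can compute two recurrence systems of size at most $m_0$ with the following properties.*

*(a) The first has a solution. It has a periodic solution if and only if $\mathcal M$ halts on the empty input.*

*(b) The second has a solution if and only if $\mathcal M$ is immortal, that is, it runs forever from some state and some arbitrary content of its two-way infinite tape.*

The proof uses standard simulations and is in Appendix A. Hooper [7] proved that immortality in this sense is undecidable.

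## 3 Continuous Case with a Given Timetable

This section and the next prove our main result.

**Theorem 1.** *There is a constant $n_0$ such that the following questions are undecidable, given an instance of LSP(C,$n$) with $n\le n_0$ and an integer $K$.*

*(i) Is there a feasible cyclic schedule $S$ with $\bar c(S)\le K$?*

*(ii) Is there an optimal cyclic schedule?*

*(iii) Is $\mathrm{OPT}\le K$?*

*This holds for instances with positive integer data, equal production rates, $\sum_j d_j/p_j=1$, and switching costs that satisfy the triangle inequality but need not be symmetric. Questions (i) and (ii) remain undecidable under the promise that $\mathrm{OPT}=K$.*

We turn a recurrence system into a tight instance. Here we construct the light products, and assume that they are made only in prescribed time slots. Section 4 removes this assumption.

Three small positive rationals $\lambda,\eta,\varepsilon$ will be chosen, in this order. Constants in $O(\cdot)$ may depend on the system and on parameters chosen earlier, but never on the schedule. All of them can be computed from the formulas given, so the choices are effective.

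**Preparing the system.** Let $\Lambda$ be a number fixed below. For every variable $x_v$ add continuous variables $\hat x_v\in[0,u_v]$ and $\check x_v\in[0,u_v/\Lambda^2]$. Replace $x_v^{r+1}$ by $\hat x_v^r$ in the old equations, and add the equations
$$\Lambda\check x_v^{\,r}-\Lambda^{-1}x_v^{r+1}=0,\qquad \hat x_v^{\,r}-\Lambda^2\check x_v^{\,r}=0 .$$
If the number of variables is odd, add one more, with an equation that sets it to zero. Multiply each equation that has only terms of shift 0 by a large number.

Solutions and periodic solutions are preserved, and the size does not depend on $\Lambda$. Every variable now occurs in a term. Terms of shift 0 have $|a_e|\ge\Lambda$, and terms of shift 1 have $|a_e|=1/\Lambda$. Hence the numbers
$$\rho_e=\frac1{1+|a_e|}\ \text{ if }\sigma(e)=0,\qquad \rho_e=\frac{|a_e|}{1+|a_e|}\ \text{ if }\sigma(e)=1$$
are at most $1/\Lambda$.

Multiplying all $u_v$ and $b_i$ by a common positive factor only rescales the solutions. So for any $\lambda>0$ we may assume that $(1+|a_e|)u_{v(e)}\le\lambda/2$ and $|b_i|\le\lambda$ for all $e$ and $i$.

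**Light products and slots.** The light products are:

- $P_e,Q_e,W_e$ for every term $e$;
- $U_i^+,U_i^-$ for every equation $i$;
- $X_{v,0},\dots,X_{v,\nu}$ for every variable $v$, where $e_1,\dots,e_\nu$ are the terms in which $v$ occurs.

For $e\in E_i$ let $(U_e,U'_e)$ be $(U_i^+,U_i^-)$ if $a_e>0$, and $(U_i^-,U_i^+)$ otherwise.

A *slot* is a time interval filled by one run or by two consecutive runs. Table 1 lists the slots in six consecutive parts. The order within a part is fixed arbitrarily. The last column gives the intended run lengths in round $r$, using the abbreviations
$$x=x_v^r,\qquad \xi=\xi_e^r=(1+|a_e|)\,x_{v(e)}^r,\qquad \chi=|a_e|\,x_{v(e)}^{r+\sigma(e)} .$$
The constants $f_j^1,f_j^2$ are defined below.

**Table 1.** The slots of a round.

| Part | One slot for each | Products | Intended lengths |
|---|---|---|---|
| 1 | light $j$ not starred in Part 2 | $j^*$ | $f_j^1$ |
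| 2 | $e$ with $\sigma(e)=1$ | $W_e,\ P_e^*$ | $\lambda+\xi,\ \ f^1_{P_e}-\xi$ |
| 2 | $e$ with $\sigma(e)=1$ | $W_e,\ Q_e^*$ | $\lambda-\xi,\ \ f^1_{Q_e}+\xi$ |
| 3 | $v$ (the *value slot*) | $X_{v,0},\ X_{v,\nu}$ | $x,\ \ u_v-x$ |
| 3 | $v$ and $1\le l\le\nu$ | $X_{v,l-1},\ P_{e_l}$ | $\lambda-x,\ \ \lambda+x$ |
| 3 | $v$ and $1\le l\le\nu$ | $X_{v,l},\ Q_{e_l}$ | $\lambda+x,\ \ \lambda-x$ |
| 4 | $e$ with $\sigma(e)=0$ | $W_e,\ P_e^*$ | $\lambda+\xi,\ \ f^2_{P_e}-\xi$ |
| 4 | $e$ with $\sigma(e)=0$ | $W_e,\ Q_e^*$ | $\lambda-\xi,\ \ f^2_{Q_e}+\xi$ |
| 5 | light $j$ not starred in Part 4 | $j^*$ | $f_j^2$ |
| 6 | $e$ | $U_e,\ P_e$ | $\lambda-\chi,\ \ \lambda+\chi$ |
| 6 | $e$ | $U'_e,\ Q_e$ | $\lambda+\chi,\ \ \lambda-\chi$ |

There is one exception: the value slot of a binary variable contains a single run, of either of its two products.

The start of a starred run is a *check*. Every light product has a first check in Part 1 or 2 and a second check in Part 4 or 5.

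The number $M$ of slots is even, because the number of variables is even. Put
$$N=M/2,\qquad \alpha=\frac1{3N(N+1)},\qquad \beta=\frac{\alpha}{2M+1},\qquad \Lambda=\frac8\beta .$$
The products $P_e$ and $Q_e$ get demand rate $\rho_e\le\beta/8$. All other light products get demand rate $\beta/8$. All production rates are 1.

A *round* is a time interval in which the $M$ slots occur once each, in order, with arbitrary nonnegative run lengths, and no light product is made outside them. Its *shape* $y\in\mathbb R^{2M+1}$ lists the start and end times of the slots, measured from the start of the round, and the length $\ell$ of the round. Let $Y(t)$ be the total stock of the light products, and let $\zeta_j^1,\zeta_j^2$ be the stocks of $j$ at its two checks.

The next lemma shows that the light holding costs of a round depend only on its shape and on the stocks at the checks.

**Lemma 5.** *There are a rational quadratic form $F$ and positive constants $\mu_j^1,\mu_j^2$ such that in every round*
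$$\int_0^\ell Y(t)\,dt=F(y)+\ell\sum_{j\text{ light}}\big(\mu_j^1\zeta_j^1+\mu_j^2\zeta_j^2\big).$$

*Proof.* Write $\equiv$ for equality up to a fixed rational linear function of $y$. The slope of $Y$ takes one fixed value inside the slots and another outside them. Hence $Y(t)\equiv Y(0)$ at every slot boundary $t$, and $\int_0^\ell Y-\ell Y(0)$ is a quadratic form in $y$. It remains to express $Y(0)$.

Let $\omega_e$ be the total length of the two unstarred runs of $W_e$. They lie between the two checks of $W_e$, which are slot boundaries. The only other run of $W_e$ between these checks fills a slot. Thus
$$\omega_e\equiv\zeta^2_{W_e}-\zeta^1_{W_e}.$$

No light product is made between time 0 and its first check. So $q_j(0)$ equals $\zeta_j^1$ plus $d_j$ times the time of that check. In Part 1 this time is the start of a slot. In Part 2 it is the start of a slot plus the length of a run of $W_e$. Summing over $j$ gives
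$$Y(0)\equiv\sum_j\zeta_j^1+\sum_{\sigma(e)=1}\rho_e\omega_e .$$

Argue in the same way from the end of Part 3 to the second checks. The only production of a product before its own check is now that of the $W_e$ in Part 4, and it has to be subtracted. Hence
$$Y(0)\equiv\sum_j\zeta_j^2+\sum_{\sigma(e)=0}(\rho_e-1)\omega_e .$$

Average the two expressions and substitute for $\omega_e$. Since $0<\rho_e<1$, every $\zeta_j^1$ and $\zeta_j^2$ gets a positive coefficient. ∎

**Placing the slots.** We reserve time in $[0,1]$ for two *clock* products $A$ and $B$. Product $A$ has $N$ runs $A_0,\dots,A_{N-1}$, where $A_i$ starts at $i/N$. Product $B$ has $N+1$ runs $B_0,\dots,B_N$, where $B_i$ starts at $\alpha+i/(N+1)$. All these runs have length $\alpha$, and they come in the order
$$A_0,B_0,B_1,A_1,B_2,A_2,\dots,A_{N-1},B_N .$$

The run $B_0$ directly follows $A_0$. With $A_N$ starting at time 1, the remaining time forms $2N=M$ gaps:

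- one of length $(3N-1)\alpha$ between $B_0$ and $B_1$;
- one of length $(3i-2)\alpha$ between $B_i$ and $A_i$, for $1\le i\le N$;
- one of length $3(N-i)\alpha$ between $A_i$ and $B_{i+1}$, for $1\le i<N$.

Call their lengths $g_1,\dots,g_M$, in order of time. They are *distinct* positive multiples of $\alpha$.

Let $t_m$ be the time $m\beta$ before the end of gap $m$. Slot $m$ starts at $t_m-\lambda$ if it is in Part 2 or 4, and at $t_m$ otherwise. So when all variables are zero, a check in slot $m$ falls at $t_m$. The pattern repeats with period 1.

A *lot* of $j$ consists of a starred run and the later runs of $j$ before its next check. It is *inner* if it begins at a first check. It is *outer* if it begins at a second check, and then it ends in the next round. The *surplus* of a lot is its production minus the demand between its two checks. This equals the increase in stock from one check to the next.

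Each constant $f_j^1,f_j^2$ occurs in exactly one lot per round. Choose these constants so that, when all variables are zero, the outer lot of $U_i^\pm$ has surplus $\pm b_i$ and every other lot has surplus zero.

The slot lengths in Table 1 do not depend on the variables, so we have defined a shape $y^*$ with $\ell=1$. The chosen surpluses add up to zero, so
$$\text{the total length of the slots is }\sum_{j\text{ light}}d_j. \tag{2}$$

Unstarred runs have length $O(\lambda)$. Up to $O(\lambda)$, a starred run of $j$ has length between $\alpha d_j$ and $d_j\le\beta/8$. Fix $\lambda$ so small that, for all values of the variables in their ranges, all lengths in Table 1 are nonnegative, the unstarred runs in a lot of $j$ have total length below $\alpha d_j$, and
$$\text{slot } m \text{ lies inside } (t_m-\beta/4,\ t_m+\beta/4). \tag{3}$$
Since $(M+\tfrac14)\beta<\alpha/2$, slot $m$ lies within the last $\alpha/2$ time units of gap $m$. In particular, different slots are at least $\alpha$ apart.

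Call a round *exact* if it has shape $y^*$ and the stock at each check is zero.

**Lemma 6.** *(a) For every solution of the system, Table 1 gives an infinite sequence of exact rounds in which the light stocks are nonnegative.*

*(b) Consider $R$ consecutive exact rounds. Let $x_v^r$ be the time spent on $X_{v,0}$ in the value slot of round $r$. Then $x^0,\dots,x^{R-1}$ lie in the ranges and satisfy (1) for $0\le r\le R-2$.*

*Proof.* We first compute the surpluses that Table 1 gives for arbitrary values of the variables.

The changes cancel in the lots of $W_e$ and $X_{v,l}$. For $P_e$, write $x^r$ for $x_{v(e)}^r$. If $\sigma(e)=0$, its second check is delayed by $\xi_e^r$, and its inner and outer surpluses are
$$x^r-\rho_e\xi_e^r=0\qquad\text{and}\qquad |a_e|x^r-(1-\rho_e)\xi_e^r=0 .$$
If $\sigma(e)=1$, its first check is delayed by $\xi_e^r$, and they are
$$x^r-(1-\rho_e)\xi_e^r=0\qquad\text{and}\qquad |a_e|x^{r+1}-\rho_e\xi_e^{r+1}=0 .$$
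For $Q_e$ all signs are reversed. The inner lots of $U_i^\pm$ do not change, and their outer lots have surplus
$$\pm\Big(b_i-\sum_{e\in E_i}a_ex_{v(e)}^{r+\sigma(e)}\Big). \tag{4}$$

(a) Give each product just enough initial stock to reach its first check. All surpluses are zero, so the stock is zero at every check. It rises during a starred run. Afterwards it equals $d_j$ times the time until the next check, minus the production still to come in the lot. That production is below $\alpha d_j$. While it is positive, the next check is at least $\alpha$ away. So the stock is nonnegative.

(b) The value slot has length $u_v$, and it contains a single run if $v$ is binary. So $x_v^r$ is in its range.

All slot boundaries are fixed, so only the division of the slots with two runs is unknown. All lots between checks of the $R$ rounds have surplus zero. In round $r$, go through the inner lots of
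$$X_{v,0},\ P_{e_1},\ W_{e_1},\ Q_{e_1},\ X_{v,1},\ P_{e_2},\ \dots,\ Q_{e_\nu}.$$
The surplus of each involves exactly one division that has not yet been determined, with a nonzero coefficient. Table 1 makes these surpluses zero, so Parts 2–4 agree with Table 1.

For $r\le R-2$, the outer lots of $P_e$ and $Q_e$ then force Part 6 to agree with Table 1. Finally, (4) must vanish, which is (1). ∎

## 4 Continuous Case with Arbitrary Schedules

We now add the heavy products. They are the clocks $A$ and $B$, and two *markers* $O_m$ and $O'_m$ for every slot $m$. The opening marker $O_m$ fills gap $m$ before the slot, and the closing marker $O'_m$ fills it after the slot. This completes the *base timetable* on $[0,1]$.

Let $n_j$ be the number of runs of a heavy product $j$ in this timetable. Thus $n_A=N$, $n_B=N+1$, and $n_j=1$ for markers. Put $d_A=N\alpha$ and $d_B=(N+1)\alpha$.

**The switching graph.** The digraph $G$ contains the arc $A\to B$ and, for each $m$, the arcs of the walk
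$$(\text{clock before gap } m)\to O_m\to(\text{products of slot } m \text{ in order})\to O'_m\to(\text{clock after gap } m).$$
For the value slot of a binary variable we instead take two such walks, one through each of its products. Every product lies on a closed walk through $A$, so $G$ is strongly connected.

An arc between light products either ends in some $P_e$ or $Q_e$, which have no arcs to light products, or it is $X_{v,0}\to X_{v,\nu}$ for a continuous variable. So these arcs form an acyclic graph. Its only paths with two arcs are $X_{v,0}\to X_{v,\nu}\to Q_{e_\nu}$, and $(X_{v,0},Q_{e_\nu})$ is not a slot. Therefore:

$(\ast)$ A walk from $O_m$ to $O'_m$ through light products visits exactly the products prescribed for slot $m$, in order.

**Adjusting the timetable.** The light holding costs would decrease, to first order, if the slots moved suitably. We cancel this effect exactly by spacing the clocks slightly unevenly.

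Consider a round whose products come in the order of the base timetable. For each heavy run $k$ in it, let $I_k,z_k,z'_k,Z_k$ be as in Lemma 3. The shape is determined as follows.

- The starts of the runs of $A$, and $\ell$, are partial sums of the span lengths of $A$.
- The start of a run of $B$ is the length of $A_0$ plus a partial sum of the span lengths of $B$.
- Slot $m$ starts when the preceding clock run and $O_m$ have ended.
- Slot $m$ ends at the start of the next clock run minus the length of $O'_m$.

A heavy run of $j$ has length $d_jI_k+z'_k-z_k$. Substituting this gives
$$y=\sum_kI_kw_k+O\Big(\sum_k(z_k+z'_k)\Big) \tag{5}$$
with fixed vectors $w_k$. For a clock run, $w_k$ does not depend on the demand rates of the markers. For the run of a marker $j$, it is $\pm d_j$ times a unit vector.

Put $F^*=F(y^*)$ and $\Phi(y)=F(y)-F^*\ell$, so that $\Phi(y^*)=0$. Let $\gamma_k=\nabla\Phi(y^*)\cdot w_k$, and let $\bar\gamma_j$ be the mean of $\gamma_k$ over the $n_j$ runs of $j$. For a run $k$ of $j$ define
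$$\theta_j=\frac1{n_j}+\frac{\varepsilon\bar\gamma_j}2,\qquad I_k^*=\theta_j-\frac{\varepsilon\gamma_k}2 . \tag{6}$$
The numbers $I_k^*$ of each product add up to 1.

We apply (6) to the clocks first. In the *final timetable*, the clock runs have span lengths $I_k^*$ and lengths $d_jI_k^*$. The run $A_0$ starts at 0, and $B_0$ follows it directly. The slots stay at $y^*$, and the markers fill the remaining time. This moves the boundaries of the base timetable by $O(\varepsilon)$.

We define the demand rate of a marker as the length of its run in the final timetable. Now (6) is also defined for markers, and gives $I_k^*=1$.

By (2), the demand rates add up to 1, so the instance is tight. The final timetable can be repeated with zero stock at the start of every heavy run, and $y^*=\sum_kI_k^*w_k$.

**The costs.** Light products get $h_j=\varepsilon$ and $s_j=0$. Heavy products get
$$h_j=\frac2{d_j(1-d_j)},\qquad s_j=\theta_j^2-\frac1{n_j}\sum_{k\text{ run of }j}(I_k^*-\theta_j)^2 .$$
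Thus $s_j=\theta_j^2-O(\varepsilon^2)$ is positive for small $\varepsilon$.

Let $\varphi$ be zero on the heavy products. On the light products, let it take rational values strictly between 0 and the smallest heavy $s_j$, increasing along the arcs between them. Give the arc $(i,j)$ the costs $s_j+\varphi(j)-\varphi(i)$. These costs are positive, and a closed walk pays in total $s_j$ for every visit to $j$.

The switching costs are the distances in $G$. By Lemma 2, we treat schedules as closed walks in $G$. Finally, put
$$K=\varepsilon F^*+2\sum_{j\text{ heavy}}\theta_j .$$

Let $S$ be a feasible cyclic schedule of length $C$. We extend it periodically, and take all sums over one period. The span lengths of each product add up to $C$, so Lemma 3 gives
$$C\,(\bar c(S)-K)=\sum_{k\text{ heavy}}\psi_k+\varepsilon\int_0^C(Y-F^*)\,dt, \tag{7}$$
where, for a run $k$ of product $j$,
$$\psi_k=(I_k-\theta_j)^2+s_j-\theta_j^2+Z_k .$$

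Call a heavy run *regular* if $|I_k-1/n_j|\le\eta$ and $z_k,z'_k\le\eta$. We take $\eta\le1/(2N+2)$, so a regular run has $1/(2N+2)\le I_k\le2$.

A *proper round* is a block of consecutive runs that has the product sequence of the timetable, is followed by a run of $A$, and has only regular heavy runs. Either product is allowed in each binary value slot. A proper round has length between $1/2$ and $2$. It contains the switch $A\to B$ only at its beginning, so distinct proper rounds are disjoint.

**Lemma 7.** *For sufficiently small $\eta$ and $\varepsilon\le\eta$, the following holds. If every heavy run whose span meets $[t-2,t+2]$ is regular, then time $t$ lies in a proper round.*

The reason is that the gaps have distinct lengths, so the markers fit into them in only one way. Appendix B gives the proof. Fix such an $\eta$.

Let $\Omega$ be the sum of $1+I_k$ over the irregular heavy runs. By Lemma 7, a time outside all proper rounds is within distance 2 of the span of an irregular run. Regular runs of one product start at least $1/(2N+2)$ apart, and they have positive length. Consequently:

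$(\ast\ast)$ The time outside proper rounds and the number of heavy runs outside proper rounds are both $O(\Omega)$.

For a heavy run $k$ in a proper round put $\delta_k=I_k-I_k^*$. The *defect* of the round is
$$D=\sum_{k\text{ heavy}}(\delta_k^2+z_k+z'_k)+\sum_{j\text{ light}}(\zeta_j^1+\zeta_j^2).$$
By (5), a round with defect zero is exact.

**Lemma 8.** *For sufficiently small $\varepsilon$ there is a $\kappa>0$ such that every feasible cyclic schedule satisfies*
$$C\,(\bar c(S)-K)\ \ge\ \kappa\Big(\Omega+\sum_{\text{proper rounds}}D\Big).$$
*A proper round with defect zero has total costs $K$.*

*Proof.* We split the right-hand side of (7) into the contributions of the proper rounds and the rest.

In a proper round, the definition of $s_j$ and (6) give
$$\sum_k\psi_k=\sum_k\big((I_k-\theta_j)^2-(I_k^*-\theta_j)^2+Z_k\big)=\sum_k\big(\delta_k^2-\varepsilon\gamma_k\delta_k+Z_k\big).$$
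By Lemma 5, the integral in (7) contributes
$$\varepsilon\Phi(y)+\varepsilon\ell\sum_j(\mu_j^1\zeta_j^1+\mu_j^2\zeta_j^2).$$
The polynomial $\Phi$ is quadratic and vanishes at $y^*$. Using (5) and $z_k,z'_k\le1$, we get
$$\Phi(y)=\sum_k\gamma_k\delta_k+O\Big(\sum_k(\delta_k^2+z_k+z'_k)\Big),$$
with a constant independent of $\varepsilon$. The terms $\varepsilon\gamma_k\delta_k$ cancel, and $Z_k\ge(z_k+z'_k)/(2N+2)$ by Lemma 3. So the round contributes at least
$$\Big(\frac1{2N+2}-O(\varepsilon)\Big)\sum_k(\delta_k^2+z_k+z'_k)+\frac\varepsilon2\sum_j(\mu_j^1\zeta_j^1+\mu_j^2\zeta_j^2).$$
For small $\varepsilon$ this is at least a positive multiple of $D$. If $D=0$, then $\ell=1$ and the contribution is exactly zero, so the round costs $K$.

Now consider an irregular run. If $|I_k-1/n_j|>\eta$, then $|I_k-\theta_j|\ge\eta/2$ and $\theta_j\le2$ for small $\varepsilon$. This implies $(I_k-\theta_j)^2\ge\eta^2(1+I_k)/20$. Otherwise $I_k\le2$ and $Z_k\ge\eta/(2N+2)$. In both cases
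$$\psi_k\ge\kappa_0(1+I_k)-O(\varepsilon^2),$$
where $\kappa_0>0$ depends only on $\eta$ and $N$.

Every regular run has $\psi_k\ge-O(\varepsilon^2)$, and $Y-F^*\ge-|F^*|$ at all times. By $(\ast\ast)$, the runs and times outside proper rounds therefore contribute at least $(\kappa_0-O(\varepsilon))\Omega$. For small $\varepsilon$ this is at least $\kappa_0\Omega/2$. ∎

Fixing such an $\varepsilon$ completes the construction. The next theorem collects its properties.

**Theorem 2.** *From a recurrence system one can compute a rational $K$ and a tight instance with positive rational data that satisfies the triangle inequality. The number of products is linear in the size of the system, and:*

*(a) $\mathrm{OPT}\ge K$;*

*(b) some feasible cyclic schedule has average costs $K$ if and only if the system has a periodic solution;*

*(c) $\mathrm{OPT}=K$ if and only if the system has a solution.*

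*Proof.* Part (a) follows from Lemma 8.

(b) A periodic solution, Table 1 and the final timetable together give a cyclic schedule. It is feasible by Lemma 6(a), and each of its rounds costs $K$ by Lemma 8.

Conversely, let $\bar c(S)=K$. Then $\Omega=0$ and all defects vanish. By Lemma 7, $S$ consists of exact rounds. Lemma 6(b) gives a periodic solution.

(c) Suppose that the system has a solution, and follow the infinite schedule that it defines. Look at the stocks in the middle of the run $A_0$ of any round. They are at most 1, because every product has stock zero at some time within the next time unit. They are also bounded below by a positive constant. Indeed, the stock of $A$ has been rising for half of the run, and all other stocks keep falling for the other half.

Let $q$ and $q'$ be these stock vectors in rounds 0 and $R$. The part of the schedule between them has length $R$ and costs $RK+O(1)$. The instance is tight, so $\sum_jq_j=\sum_jq'_j$.

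We close the cycle as follows. Put $T=1/\min_jd_j$, and produce each $j$ for a total time $d_jT+q_j-q'_j\ge0$. These times add up to $T$. Divide this production into $H$ identical passes through all products. After each pass the stock vector lies on the segment from $q'$ to $q$, and within a pass no stock drops by more than $T/H$. So all stocks stay nonnegative for some $H$ independent of $R$. The closing part has bounded length and bounded costs. The cyclic schedule thus has average costs $K+O(1/R)$, and $\mathrm{OPT}=K$.

Conversely, take a sequence of schedules with $\bar c(S)\to K$, and fix $R$. By Lemma 8, $(\Omega+\sum D)/C\to0$. By $(\ast\ast)$, the schedules eventually have at least $C/4$ proper rounds per period.

A proper round that is not directly followed by another one is followed by a run of $A$ outside all proper rounds. This happens $O(\Omega)$ times per period. Hence, eventually, at least $C/8$ proper rounds begin a string of $R$ consecutive proper rounds. One of these strings has total defect at most $8R\sum D/C$, which tends to zero.

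The run lengths and stocks in these strings are bounded, and only finitely many product sequences occur. A subsequence therefore converges to $R$ consecutive exact rounds. By Lemma 6(b), the equations (1) can be satisfied for $0\le r\le R-2$. Since $R$ was arbitrary and the ranges are compact, the system has a solution. ∎

*Proof of Theorem 1.* Apply Theorem 2 to the systems of Lemma 4. Their size is bounded, so the number of products is at most a constant $n_0$.

For the first system $\mathrm{OPT}=K$, and each of (i) and (ii) holds if and only if $\mathcal M$ halts. For the second system, (iii) holds if and only if $\mathcal M$ is immortal.

To obtain integer data, multiply all rates by a common denominator and divide the $h_j$ by it. This does not change the costs of any schedule. Then multiply all costs and $K$ by a common denominator. ∎

**Corollary 1.** *No computable function $f$ has the following property: every instance as in Theorem 1 that has encoding length $L$ and an optimal cyclic schedule has one with at most $f(L)$ runs.*

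*Proof.* For a fixed sequence of products, feasibility and $\bar c(S)\le K$ are polynomial conditions on the run lengths and the initial stocks. Solvability of such conditions over the reals is decidable [13]. Under the promise $\mathrm{OPT}=K$, trying all sequences of at most $f(L)$ runs would decide question (i). ∎

## References

1. V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62(3):442–462, 2001.
2. G. Dobson. The cyclic lot scheduling problem with sequence-dependent setups. *Operations Research*, 40(4):736–749, 1992.
3. S. E. Elmaghraby. The economic lot scheduling problem (ELSP): review and extensions. *Management Science*, 24(6):587–598, 1978.
4. M. Gabay, A. Grigoriev, V. J. C. Kreuzen, and T. Oosterwijk. High multiplicity scheduling with switching costs for few products. In *Operations Research Proceedings 2014*. Springer, 2016. arXiv:1504.00201.
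5. G. Gallego and D. X. Shaw. Complexity of the ELSP with general cyclic schedules. *IIE Transactions*, 29(2):109–113, 1997.
6. A. Grigoriev, V. J. Kreuzen, and T. Oosterwijk. Cyclic lot-sizing problems with sequencing costs. *Journal of Scheduling*, 24(2):123–135, 2021.
7. P. K. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31(2):219–234, 1966.
8. J. Kari. A small aperiodic set of Wang tiles. *Discrete Mathematics*, 160:259–264, 1996.
9. P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.
10. S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, and A. Trivedi. The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151, 2017.
11. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
12. M. A. A. Mousa, S. Schewe, and D. Wojtczak. Optimal control for multi-mode systems with discrete costs. arXiv:1706.09886, 2017.
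13. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## Appendix A. Basic Properties (Proofs for Lemma 1 & Lemma 4)

*Proof of Lemma 1.* Fix the assignment of products to time units. In the Discrete case the best quantities solve a minimum cost flow problem with integer data. In the Fixed case the quantities are given, and we may lower each stock until its minimum is zero. So we may assume that all stocks are integers.

A schedule is then a closed walk in the graph whose nodes consist of a stock vector and the product for which the machine is set up. Such a walk contains a cycle without repeated nodes whose average costs are no larger.

Let the integer $K_0$ bound the average costs of some feasible schedule, found by enumeration. On a cycle with average costs at most $K_0$, at least half of the nodes have holding costs at most $2K_0$. There are at most $n(2K_0+1)^n$ such nodes. It therefore suffices to try all assignments of length at most $2n(2K_0+1)^n$. ∎

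*Proof of Lemma 4.* Consider a relation between states $c,c'\in[0,1]^k$ given by finitely many *cases*. Each case is a conjunction of non-strict rational linear inequalities. A *trajectory* is an infinite sequence of states in which every consecutive pair satisfies some case.

We first express trajectories by a recurrence system. Introduce a variable $\pi\in\{0,1\}$ for each case, and require that these variables sum to 1. For each inequality $L(c,c')\le b$ of that case, choose $\Gamma>\max|L-b|$, where the maximum is over all pairs of states. Add a variable $o\in[0,2\Gamma]$ and the equation
$$L(c^r,c^{r+1})+\Gamma\pi^r+o^r=b+\Gamma .$$
This imposes the inequality if $\pi^r=1$, and nothing if $\pi^r=0$. So the system has a solution, or a periodic solution, exactly when the relation has a trajectory, or a periodic trajectory. Its size is bounded in terms of $k$ and the numbers of cases and inequalities.

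A program with finite control, counters and binary stacks gives such a relation.

- Control states are distinct rational values of one coordinate.
- A counter with value $a$ is a coordinate $c=2^{-a}$. An increment is $c'=c/2$. A successful zero test is $c=c'=1$. A decrement is $c\le1/2$ and $c'=2c$.
- A stack with bits $b_1,b_2,\dots$ is a coordinate $c=\sum_i2b_i3^{-i}$. Pushing $b$ is $c'=(c+2b)/3$. Popping $b$ is $c'=3c-2b$.

Coordinates that an instruction does not mention stay unchanged. For any real $c\in[0,1]$ at most one bit can be popped, since $c'$ must lie in $[0,1]$, and a pop undoes a push. Let $w$ be the number of $\mathcal M$ in a standard enumeration.

(a) There is a fixed counter program that, started with $w$ in its first counter and zero in the others, halts if and only if $\mathcal M$ halts on the empty input [11]. Add a coordinate $t\in[1/6,1]$. Require in every step of the program that $t'=2t$ or $t'=t/3$. One of the two is always possible. Add a *restart* case, which leads from the halting state to the initial configuration with $t'=1$. Only the constant $2^{-w}$ in this case depends on $\mathcal M$.

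The initial configuration starts a trajectory, which can be chosen periodic if the program halts. Conversely, a periodic trajectory contains a restart, because no nonempty product of factors $2$ and $1/3$ equals 1. It then contains two restarts. Between consecutive restarts lies a halting computation from the initial configuration.

(b) Encode the states and symbols of $\mathcal M$ by bit blocks of a common length. Store the tape to the left of the head on one stack. Store the state, the scanned symbol and the rest of the tape on a second stack.

Counter programs are universal [11], so one fixed program with counters and two stacks does the following. Started with counters $(w,0,\dots,0)$, it pops one block from the first stack and two from the second. If these are a symbol followed by a state and a symbol on which $\mathcal M$ has a move, it pushes the three blocks that replace them and halts. Otherwise it enters a state with no outgoing step.

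Only finitely many bit strings can be popped in such a call. So we can compute from $w$ an upper bound $\Delta$ on its number of steps. Add a coordinate $t\in[0,1]$ that increases by $1/\Delta$ in every step. Add a restart case from the halting state, which resets the control and the counters, sets $t'=0$, and keeps the stacks. Only the constants $2^{-w}$ and $1/\Delta$ depend on $\mathcal M$.

An infinite computation of $\mathcal M$ gives a trajectory. Conversely, every trajectory restarts infinitely often, because $t\le1$. After the first restart, each call performs one move of $\mathcal M$. The blocks that are eventually popped from the stacks present at that restart describe a configuration, in which we fill the unread cells arbitrarily. From this configuration $\mathcal M$ runs forever. ∎

## Appendix B. Continuous Case with Arbitrary Schedules (Proof for Lemma 7)

*Proof of Lemma 7.* By Lemma 3 and $\varepsilon\le\eta$, the length of a regular run is within $O(\eta)$ of the length that its product has in the base timetable. For small $\eta$ it is therefore at least a constant $\tau_0>0$ that does not depend on $\eta$ or $\varepsilon$.

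Consider $N$ consecutive spans of $A$ whose union $[a,a')$ contains $t$. Then $a'-a=1+O(\eta)$, so $[a,a']\subseteq[t-2,t+2]$. We claim that every heavy product $j\ne A$ has exactly $n_j$ runs in $[a,a')$.

The last run of $j$ before the run of $A$ at $a$ starts no later than $a-\tau_0$. The next run of $j$ starts no earlier than $a+\tau_0$. Advancing by $n_j$ regular spans adds $1+O(\eta)$ to a starting time. Hence, for small $\eta$, the $n_j$-th run of $j$ after $a$ starts before $a'$, and the following one starts after $a'$. This proves the claim.

So $[a,a')$ contains $2N+1$ clock runs and $2N$ runs of opening markers. In $G$, a clock is followed by an opening marker unless the arc $A\to B$ is used. Thus one run of $A$ in $[a,a')$ is directly followed by $B$.

Apply this to the $N$ spans of which the last contains $t$. Then redefine $[a,a')$ to consist of the $N$ spans that begin with the run of $A$ just found. This interval again contains $t$, so every marker runs exactly once in it.

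Measured from $a$, every clock run now starts and ends within $O(\eta)$ of its position in the base timetable. The clocks therefore come in the base order, and gap $m$ has length $g_m+O(\eta)>0$. By the structure of $G$, each gap contains one opening marker, then light products, and then one closing marker. Both kinds of markers are thus assigned bijectively to the gaps.

By (3), the run of $O_m$ is longer than $g_m-\alpha/2-O(\eta)$. The numbers $g_m$ are distinct multiples of $\alpha$. So, for small $\eta$, $O_m$ fits into gap $m'$ only if $g_{m'}\ge g_m$. The only bijection with this property is the identity.

By (3) again, the time left in gap $m$ after $O_m$ is less than $(m+\frac14)\beta+O(\eta)$. The run of $O'_{m'}$ is longer than $(m'-\frac14)\beta-O(\eta)$. So, for small $\eta$, it fits into gap $m$ only if $m'\le m$. This bijection is also the identity.

Gap $m$ therefore begins with $O_m$ and ends with $O'_m$. By $(\ast)$, the runs between them are those prescribed for slot $m$. Hence $[a,a')$ is a proper round that contains $t$. ∎
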